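# Analysis ℓ₁-recovery from arbitrary measurements: redundancy in place of randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabanava, Rauhut and Zhang showed that analysis $\ell_1$-minimization recovers a cosparse signal from fewer Gaussian measurements than the ambient dimension, even when the analysis operator is very redundant. We ask whether the measurements have to be random at all. For a wide class of redundant frames, we show that *every* measurement matrix of sufficiently large rank recovers almost all cosparse signals, and we find the optimal leading constant. For highly redundant Gaussian frames we determine the phase transition and prove that it is the same for all measurement matrices. The general bound rests on a new inequality: a Gaussian vector with arbitrary covariance, conditioned to vanish on a random set of coordinates, has a sub-Gaussian sign vector.

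## 1 Introduction

In the analysis model of compressive sensing, a signal $x\in\mathbb R^d$ is called $\ell$-cosparse if $\ell$ entries of $\Omega x$ vanish, where $\Omega\in\mathbb R^{p\times d}$ is a given operator [15]. Given data $y=Mx+w$ with $\|w\|_2\le\eta$, one solves
$$\min_{z\in\mathbb R^d}\|\Omega z\|_1\quad\text{subject to}\quad\|Mz-y\|_2\le\eta. \tag{1}$$
If the rows of $\Omega$ are in general position and $p\ge2d$, then $\Omega x$ has more than $d$ nonzero entries for every $x\neq0$. Guarantees of restricted isometry type [4, 13] are then void. Kabanava, Rauhut and Zhang [11] showed that measurements can be saved nevertheless. For a unit norm tight frame and a Gaussian matrix $M\in\mathbb R^{m\times d}$, a fixed signal is recovered with high probability if, up to lower order terms,
$$m>d-\frac2\pi\,\frac{d\ell^2}{p^2}. \tag{2}$$
Their bounds were refined by Genzel, Kutyniok and März [8], who also treat sub-Gaussian matrices, and for total variation in [6]. For Gaussian $M$ there is a phase transition at the statistical dimension of the descent cone [1]. Limits on stable recovery of all cosparse signals appear in [9].

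All these guarantees draw $M$ at random, or impose a restricted isometry property on it. But (2) has a peculiar form: it merely bounds the dimension of $\ker M$. This suggests the question we answer here.

> *Does a bound like (2) hold for every matrix of rank $m$, if we are content to recover most cosparse signals?*

For $\Omega=I$ it does not. A matrix that discards one coordinate fails whenever that coordinate is nonzero. We will see that redundancy removes this obstruction.

To make "most" precise we use the signal model of the experiments in [15]. Choose $\Lambda\subset\{1,\dots,p\}$ uniformly among the sets of size $\ell$, where $1\le\ell<p$. Let $P_\Lambda$ be the orthogonal projector onto $\ker\Omega_\Lambda$, and put
$$x=P_\Lambda g,\qquad\sigma=\operatorname{sgn}(\Omega x), \tag{3}$$
with an independent standard Gaussian vector $g$. We call $x$ a *random $\ell$-cosparse vector*. For a frame in general position and $\ell=d-1$, it is a uniformly chosen maximally cosparse vector, up to scaling.

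In the synthesis model, average-case results for fixed matrices assume independent signs [5, 20]. That assumption is unavailable here: for $\ell=d-1$, the set $\Lambda$ determines $\sigma$ up to a global sign. The deterministic criteria of [15] must be checked for each cosupport. To our knowledge, no recovery guarantee valid for all matrices of a given rank $m<d$ was known in this model.

### 1.1 Main Results

Let $\lambda\in(0,1]$ be such that $\|\Omega z\|_1\ge\lambda\sqrt p\,\|\Omega z\|_2$ on $\ker M$. Theorem 2 states that a random $\ell$-cosparse vector is recovered with high probability, robustly under noise, if roughly
$$m>d-\lambda^2\frac{\ell^3}{(p+2\ell)^2}. \tag{4}$$
Here $\Omega$ and $M$ are deterministic. By Kashin's theorem [12], for every $\kappa>1$ most tight frames with $p=\kappa d$ satisfy the inequality on all of $\mathbb R^d$, with $\lambda$ depending only on $\kappa$. For such a frame and $\ell$ proportional to $d$, **every matrix of rank at least $(1-c)d$ recovers all but an exponentially small fraction of the cosparse signals**, where $c>0$ depends only on $\kappa$ and $\ell/d$.

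For random tight frames, $\lambda^2\to2/\pi$ as $p/d\to\infty$. For $\ell=d-1$ the bound (4) then becomes (2), constant included, but now for every $M$. Theorem 3 shows that the leading constant in (4) is optimal, even for unit norm tight frames.

For Gaussian frames with $p/d\to\infty$ we obtain the exact answer for all $\ell\le d-1$. By Theorem 4, simultaneously for all $M$, the probability of recovery is roughly
$$\mathbb P\Big(\chi^2_{d-m}\le\frac{d\ell^2}{p^2}\Big). \tag{5}$$
So when $d\ell^2/p^2\to\infty$, every matrix has its phase transition at $m=d-d\ell^2/p^2$. Discarding coordinates is as good as taking Gaussian measurements, and no design adapted to $\Omega$ does better to leading order.

The bound (4) rests on Theorem 1, which says that $\sigma$ is sub-Gaussian with variance proxy $p/\ell$ *for every $\Omega$* (up to a prefactor of order $\sqrt\ell$). Without conditioning on zeros, the signs of a Gaussian vector are sub-Gaussian with a constant depending on the condition number of the covariance [2], and some dependence on the covariance is necessary. That random conditioning reduces correlations is the idea of the pinning lemma [14, 17], which controls average pairwise correlations.

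For $\ell=d-1$, Theorem 1 says that a hyperplane spanned by randomly chosen points of a configuration nearly bisects any prescribed weighting of the points. The case of equal weights was studied by Devroye and King [7], and is closely related to Wagner's upper bound theorem for levels in arrangements [22]; see also [19]. We need arbitrary weights, with dependence on their $\ell_2$-norm only.

### 1.2 Notation

The rows of $\Omega$ are $\omega_j$. The matrix $\Omega_\Lambda$ and the vector $v_\Lambda$ are restrictions to $\Lambda$. We put $\operatorname{sgn}0=0$, $u=\ell/p$ and $c_0=\sqrt{2/\pi}$. Frame bounds $A,B$ satisfy $A\|z\|_2^2\le\|\Omega z\|_2^2\le B\|z\|_2^2$.

The matrix $M$ has rank $m$, smallest nonzero singular value $s_m$, and kernel of dimension $k=d-m\ge1$. We assume that $\Omega$ is injective on $\ker M$. Let $Q$ be the orthogonal projector onto $V=\Omega(\ker M)$, and set
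$$\lambda=\min_{v\in V\setminus\{0\}}\frac{\|v\|_1}{\sqrt p\,\|v\|_2},\qquad\mu=\frac pk\max_j\|Qe_j\|_2^2.$$
We write $S(\Omega,M)$ for the probability that the vector (3) is the unique minimizer of (1) with $\eta=0$.

In the *Bernoulli model*, the set $\Lambda$ in (3) instead contains each index independently with probability $u$.

## 2 Recovery from arbitrary measurements

### 2.1 Theoretical guarantees

We use the standard descent criterion in the following form. Put
$$\Delta(v)=\langle\sigma,v\rangle+\|v_\Lambda\|_1,\qquad v\in\mathbb R^p.$$

**Lemma 1.** *If $\Delta(v)\ge\gamma\|v\|_2$ on $V$ for some $\gamma>0$, then $x$ is the unique minimizer of (1) for $\eta=0$. If moreover $\Omega$ is a frame, then for any $\eta$ every minimizer $\hat x$ satisfies*
$$\|x-\hat x\|_2\le\Big(1+\frac{\sqrt{pB/A}}{\gamma}\Big)\frac{2\eta}{s_m}.$$
*Conversely, if $\Lambda$ is the whole zero set of $\Omega x$ and $\Delta(v)<0$ for some $v\in V$, then $x$ is not a minimizer for $\eta=0$.*

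*Proof.* We have $\|\Omega x+v\|_1\ge\|\Omega x\|_1+\Delta(v)$. Equality holds for small $v$ if $\Lambda$ is the whole zero set, which gives the converse.

Write $\hat x-x=h_0+h_1$ with $h_0\in\ker M$ and $h_1\perp\ker M$. Then $\|h_1\|_2\le2\eta/s_m$, and
$$0\ge\Delta(\Omega h_0+\Omega h_1)\ge\gamma\|\Omega h_0\|_2-\|\Omega h_1\|_1.$$
For $\eta=0$ this forces $h_0=h_1=0$. For a frame it gives $\gamma\sqrt A\,\|h_0\|_2\le\sqrt{pB}\,\|h_1\|_2$. ∎

### 2.2 Concentration of the sign vector

Define
$$Z(a)=(1-u)\cosh a+\sqrt{u^2+(1-u)^2\sinh^2a}.$$

**Theorem 1.** *Let $\Omega\in\mathbb R^{p\times d}$ be any matrix and $0<u<1$. In the Bernoulli model, for all $a\in\mathbb R^p$,*
$$\mathbb E\,e^{\langle a,\sigma\rangle}\le\prod_{j=1}^pZ(a_j)\le\exp\Big(\frac{\|a\|_2^2}{2u}\Big). \tag{6}$$

The proof counts active sets of a family of projection problems, using that each problem has only one. This device is familiar from linear complementarity [18]. We combine it with the independence of the projection and its Lagrange multipliers.

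*Proof.* Changing the signs of rows, we may assume that all $a_j\ge0$.

*Step 1: linearly independent rows.* For $T\subset\{1,\dots,p\}$ write
$$x^T=P_Tg=g+\sum_{j\in T}\nu_j^T\omega_j,\qquad\sigma^T=\operatorname{sgn}(\Omega x^T).$$
Almost surely, for all $T$, the zero set of $\Omega x^T$ is exactly $T$ and all $\nu_j^T$ are nonzero. Fix such a $g$.

Assign to each $j$ a label $K_j\in\{\{0\},[0,\infty),\mathbb R\}$, and consider the cone
$$C=\{z:\langle\omega_j,z\rangle\in K_j\text{ for all }j\}.$$
Call $T$ *admissible* for this labelling if

- for each $j\notin T$, either $K_j=\mathbb R$, or $K_j=[0,\infty)$ and $\sigma_j^T=1$;
- for each $j\in T$, either $K_j=\{0\}$, or $K_j=[0,\infty)$ and $\nu_j^T>0$.

If $T$ is admissible, then $x^T\in C$, $g-x^T\perp x^T$, and $\langle g-x^T,z\rangle\le0$ for all $z\in C$. So $x^T$ is the Euclidean projection of $g$ onto $C$. Since $x^T$ determines $T$, each labelling has at most one admissible set.

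Give the labels $\{0\}$, $[0,\infty)$, $\mathbb R$ of the index $j$ nonnegative weights $\beta_j,\alpha_j,\varphi_j$, respectively. Weight each labelling by the product of its weights. Summing over all labellings gives
$$\sum_T\ \prod_{j\notin T}\big(\varphi_j+\alpha_j1_{\{\sigma_j^T=1\}}\big)\prod_{j\in T}\big(\beta_j+\alpha_j1_{\{\nu_j^T>0\}}\big)\le\prod_{j=1}^p(\alpha_j+\beta_j+\varphi_j). \tag{7}$$
We choose
$$\varphi_j=(1-u)e^{-a_j},\qquad\alpha_j=2(1-u)\sinh a_j,\qquad\beta_j=\sqrt{u^2+\alpha_j^2/4}-\alpha_j/2.$$
Then $\alpha_j+\beta_j+\varphi_j=Z(a_j)$ and $\beta_j(\beta_j+\alpha_j)=u^2$. The first product in (7) equals $(1-u)^{p-|T|}e^{\langle a,\sigma^T\rangle}$.

Now take expectations over $g$. The first product is a function of $P_Tg$ and the second is a function of $(I-P_T)g$, so they are independent. Call the second product $F(g)$. Since $\nu^T$ is linear in $g$,
$$F(g)F(-g)=\prod_{j\in T}\beta_j(\beta_j+\alpha_j)=u^{2|T|}.$$
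By symmetry and the arithmetic–geometric mean inequality, $\mathbb EF\ge u^{|T|}$. Hence
$$\sum_Tu^{|T|}(1-u)^{p-|T|}\,\mathbb E\,e^{\langle a,\sigma^T\rangle}\le\prod_jZ(a_j),$$
which is the first inequality in (6).

*Step 2: arbitrary rows.* Step 1 applies to $[\Omega,\theta I]\in\mathbb R^{p\times(d+p)}$ for every $\theta>0$. Fix $T$. For this operator, the analysis coefficients with indices $i,j\notin T$ have covariance
$$\theta^2\delta_{ij}+\theta^2\omega_i^\top(\Omega_T^\top\Omega_T+\theta^2I)^{-1}\omega_j=\langle\omega_i,P_T\omega_j\rangle+O(\theta^2).$$
Let $J=\{j:P_T\omega_j\ne0\}$, and let $J'$ contain the remaining indices outside $T$. Coefficients in $J'$ have variance at least $\theta^2$. Their correlations with those in $J$ are therefore $O(\theta)$.

Let $\theta\to0$ along a sequence for which the correlation matrices converge for all $T$. The sign vector then converges in law to $\sigma^T+\sigma'$, where $\sigma'$ is supported on $J'$, centred and independent of $\sigma^T$. Since $\mathbb Ee^{\langle a,\sigma'\rangle}\ge1$, the first inequality in (6) holds for $\Omega$.

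*Step 3.* We have $Z(0)=1$, and for $a\ge0$,
$$(\ln Z)'(a)=\frac{(1-u)\sinh a}{\sqrt{u^2+(1-u)^2\sinh^2a}}\le\frac{1-u}{\min\{u,1-u\}}\tanh a\le\frac au.$$
Integrating gives the second inequality. ∎

By [10, Theorem 1], the bound (6) implies, for every orthogonal projector $Q$ of rank $k$ and every $t>0$,
$$\mathbb P\Big(\sqrt u\,\|Q\sigma\|_2>\sqrt k+\sqrt{2t}\Big)\le e^{-t}. \tag{8}$$

To return to model (3), we condition on $|\Lambda|=\ell$. The numbers $b_n=n!\,e^n/n^n$ increase and satisfy $b_n\le e\sqrt n$. So for $u=\ell/p$,
$$\mathbb P(|\Lambda|=\ell)=\frac{b_p}{b_\ell\,b_{p-\ell}}\ge\frac1{e\sqrt\ell}. \tag{9}$$
Thus probabilities in model (3) are at most $e\sqrt\ell$ times those in the Bernoulli model.

### 2.3 Estimates on the cosupport

The second term of $\Delta$ is handled by standard tools. For $r=1,2$ put
$$Y_r^\pm=\max_{v\in V,\ \|v\|_r\le1}\pm\big(\|v_\Lambda\|_1-u\|v\|_1\big),\qquad q=\sqrt{\mu k/p}.$$

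**Lemma 2.** *In the Bernoulli model, each of the bounds*
$$Y_2^-\le2\sqrt{uk}+\sqrt{2t},\qquad Y_1^-\le2q\sqrt{2\ln(2p)}+q\sqrt{2t}$$
*holds with probability at least $1-e^{-t}$. In model (3), $\mathbb E\max\{Y_2^+,Y_2^-\}\le5\sqrt{uk}$.*

*Proof.* Let $\zeta$ have independent random signs on $\Lambda$ and vanish elsewhere. Symmetrization and contraction [3, Chapter 11] give
$$\mathbb EY_2^\pm\le2\,\mathbb E\|Q\zeta\|_2\le2\sqrt{uk},\qquad\mathbb EY_1^\pm\le2\,\mathbb E\|Q\zeta\|_\infty\le2q\sqrt{2\ln(2p)}.$$
Both variables are convex functions of the indicator vector of $\Lambda$. Their Lipschitz constants are at most $1$ and $q$, respectively, because $\|v\|_2=\|Qv\|_2\le q\|v\|_1$ on $V$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$ [3, Theorem 6.10]. This proves the first claim.

For the second, realize the uniform set and the Bernoulli set as initial segments of one random permutation. Their symmetric difference $U$ has an exchangeable law, and $\mathbb E|U|\le\sqrt\ell$. Passing from one set to the other changes $Y_2^\pm$ by at most $\sum_{j\in U}\|Qe_j\|_2$. This sum has mean at most $\sqrt\ell\,\sqrt{k/p}=\sqrt{uk}$. ∎

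### 2.4 Number of measurements

**Theorem 2.** *Let $\Omega$ and $M$ be fixed, with $\Omega$ injective on $\ker M$, and let $x$ be a random $\ell$-cosparse vector. Let $0<\varepsilon<1$, $\tau>0$ and $t=\ln(2e\sqrt\ell/\varepsilon)$.*

*(a) Suppose that*
$$\lambda\frac{\ell^{3/2}}p\ge\Big(1+\frac{2\ell}p\Big)\sqrt{d-m}+2\sqrt{2t}+\tau. \tag{10}$$
*Then $S(\Omega,M)\ge1-\varepsilon$. If $\Omega$ is a frame, then with probability at least $1-\varepsilon$, for all $\|w\|_2\le\eta$, every minimizer of (1) satisfies*
$$\|x-\hat x\|_2\le\Big(1+\frac{\sqrt{\ell B/A}}\tau\Big)\frac{2\eta}{s_m}.$$

*(b) The bound $S(\Omega,M)\ge1-\varepsilon$ also holds if*
$$d-m<\frac{\ell^3}{32\,\mu\,p^2\,(t+\ln(2p))}.$$

*Proof.* By (9), it suffices to bound the failure probability in the Bernoulli model by $2e^{-t}$.

(a) By (8) and Lemma 2, outside an event of probability $2e^{-t}$, all unit vectors $v\in V$ satisfy
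$$\Delta(v)\ge u\lambda\sqrt p-Y_2^--\|Q\sigma\|_2\ge u\lambda\sqrt p-2\sqrt{uk}-\sqrt{2t}-\frac{\sqrt k+\sqrt{2t}}{\sqrt u}.$$
By (10), the right-hand side is at least $\tau/\sqrt u$. Now apply Lemma 1.

(b) Let $L=t+\ln(2p)$. Apply (6) to multiples of the vectors $\pm Qe_j$ and take a union bound. This gives $\|Q\sigma\|_\infty\le q\sqrt{2L/u}$ with probability at least $1-e^{-t}$. Together with Lemma 2, we obtain for $v\in V$
$$\Delta(v)\ge\big(u-Y_1^--\|Q\sigma\|_\infty\big)\|v\|_1\ge\big(u-4q\sqrt{2L/u}\big)\|v\|_1.$$
The last factor in parentheses is positive by assumption, so Lemma 1 applies. ∎

**Corollary 1.** *Let $\Omega$ be a frame with $\|\Omega z\|_1\ge\lambda_0\sqrt p\,\|\Omega z\|_2$ for all $z\in\mathbb R^d$. Then every $M$ of rank $m\ge d-\lambda_0^2\ell^3/(36p^2)$ satisfies*
$$S(\Omega,M)\ge1-2e\sqrt\ell\,\exp\Big(-\frac{\lambda_0^2\ell^3}{128p^2}\Big).$$

*Proof.* Take $\tau=2\sqrt{2t}=\lambda_0\ell^{3/2}/(4p)$ in (10). ∎

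## 3 Explicit choice of the analysis operator

We begin with difference operators, and more generally filter banks. Consider signals on a finite abelian group of order $d$, and let $\Omega$ consist of $J$ convolution operators, so that $p=Jd$. Let $M$ record all Fourier coefficients outside a symmetric set of $k$ frequencies. Assume that at each of these $k$ frequencies some filter is nonzero.

Then $V$ is shift invariant. Hence $\|Qe_j\|_2^2$ is constant on each of the $J$ blocks, and $\mu\le J$. Theorem 2(b) now applies to periodic total variation in one or two dimensions. For $\ell$ proportional to $d$, *any* symmetric set of at most $cd/\ln d$ nonzero frequencies may be missing. Guarantees such as [16] need far fewer samples for very sparse gradients, but they choose the frequencies at random.

Next we show that (10) is sharp. For $d=2n+1<p$ and $\theta_j=2\pi j/p$, the harmonic frame has rows
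$$\omega_j=\sqrt{2/d}\,\big(2^{-1/2},\cos\theta_j,\sin\theta_j,\dots,\cos n\theta_j,\sin n\theta_j\big).$$
It is a unit norm tight frame. It is in general position, because a nonzero trigonometric polynomial of degree $n$ has at most $d-1$ zeros.

**Theorem 3.** *Let $\Omega$ be the harmonic frame with $p=\lfloor d^{7/5}\rfloor$, let $\ell=d-1$, and fix $\delta>0$. As $d\to\infty$, there are matrices $M$ with*
$$\lambda^2\to\frac2\pi,\qquad d-m=\Big\lceil(1+\delta)\frac2\pi\frac{\ell^3}{p^2}\Big\rceil,\qquad S(\Omega,M)\to0.$$

Here $\ell/p\to0$, and $\ell^3/p^2\sim d^{1/5}$ dominates $\ln\ell$. So Theorem 2 gives $S\to1$ for all matrices with the same limit of $\lambda$ when $1+\delta$ is replaced by $1-\delta$.

*Proof.* For $|T|=d-1$, let $\sigma^T$ be the sign vector of $\Omega z$ for some nonzero $z\in\ker\Omega_T$. For $|U|=d+1$, let $s^U\in\mathbb R^p$ be the sign vector of the linear dependence among the rows in $U$. Both are unique up to sign.

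If $U=T\cup\{i,j\}$, pairing the dependence with $z$ gives $\sigma_i^T\sigma_j^T=-s_i^Us_j^U$. Off-diagonal terms therefore cancel in the following sum, and counting the diagonal terms gives
$$\sum_T\langle a,\sigma^T\rangle^2+\sum_U\langle a,s^U\rangle^2=\binom pd\|a\|_2^2. \tag{11}$$
If $i,j$ are cyclic neighbours in $U$, the polynomial vanishing on $T$ has no zero between them. Hence $s^U$ alternates along $U$.

Let $F\subset\mathbb R^p$ consist of the sampled trigonometric polynomials of degree at most $n_0=\lfloor d^{2/5}\rfloor$. Denote its dimension by $f$ and its projector by $Q_F$. For unit vectors $a\in F$, alternation gives
$$|\langle a,s^U\rangle|\le\sum_j|a_{j+1}-a_j|\le\frac{2\pi n_0}{\sqrt p}.$$
So (11) implies
$$\mathbb E\langle a,\sigma\rangle^2\ge\frac{p-d+1}d\Big(1-\frac{4\pi^2n_0^2}{d+1}\Big)=\frac{1-o(1)}u.$$
Thus $X=u\|Q_F\sigma\|_2^2/f$ has mean at least $1-o(1)$. By (8), (9) and $f/\ln\ell\to\infty$, we also have $\mathbb E(X-1)_+\to0$. Hence $X\to1$ in probability.

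Let $V$ be a uniformly random $k$-dimensional subspace of $F$, with $k=d-m$ as in the statement. Since $k\to\infty$, we get $u\|Q\sigma\|_2^2/k\to1$ in probability.

The norm $\|v\|_1/\sqrt p$ is at most $\|v\|_2$. Its mean over the unit sphere of $F$ tends to $c_0$, because $\|Q_Fe_j\|_2^2=f/p$ for all $j$. As $k=o(f)$, the Dvoretzky–Milman theorem [21, Section 11.3] gives $\|v\|_1=(c_0+o(1))\sqrt p\,\|v\|_2$ uniformly on $V$, with probability tending to one.

Fix a sequence of subspaces $V$ with both properties, and choose $M$ with $\Omega(\ker M)=V$. For $v=-Q\sigma/\|Q\sigma\|_2$, Lemma 2 shows that with probability tending to one,
$$\sqrt u\,\Delta(v)\le-(1-o(1))\sqrt k+(c_0+o(1))\frac{\ell^{3/2}}p<0.$$
The claim follows from Lemma 1. ∎

For Gaussian frames, the dependence on $M$ disappears altogether.

**Theorem 4.** *Let $(d,p,\ell)$ run through a sequence with $\ell\le d-1$ and $p/d\to\infty$, along which $D=d\ell^2/p^2$ is bounded away from zero. Let $\Omega$ have independent standard normal entries, and fix $0<\delta<1$. With probability tending to one, simultaneously for all matrices $M$ with $k=\dim\ker M\ge1$,*
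$$\mathbb P\big(\chi_k^2\le(1-\delta)D\big)-\delta\ \le\ S(\Omega,M)\ \le\ \mathbb P\big(\chi_k^2\le(1+\delta)D\big)+\delta. \tag{12}$$

The hypotheses force $d,\ell\to\infty$. For $\ell=d-1$, replacing $\Omega$ by $\Omega(\Omega^\top\Omega)^{-1/2}$ amounts to changing $M$. In that case the theorem also holds for uniformly random tight frames.

Since $M$ may depend on $\Omega$, rotation invariance does not reduce (12) to the case of Gaussian measurements. Instead we isolate properties of $\Omega$ that do not mention $M$. Write $\mathbb E_x$ for the expectation over the signal with $\Omega$ fixed, and put
$$\bar x=x/\|x\|_2,\qquad\psi=\sigma-c_0\Omega\bar x,\qquad K=\mathbb E_x\psi\psi^\top.$$

**Lemma 3.** *Under the hypotheses of Theorem 4, there are sets of frames in general position, of probability tending to one, on which the following hold uniformly.*

*(i) $\|\Omega^\top\Omega-pI\|=o(p)$, and $\|\Omega z\|_1=(c_0+o(1))p$ for all unit vectors $z$.*

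*(ii) $\|K\|=o(p/d)$.*

*(iii) There is a random unit vector $\tilde x$, equal to $\bar x$ with probability $1-o(1)$, such that for each fixed $n$ and uniformly in $z$,*
$$\mathbb E_x\langle\tilde x,z\rangle^{2n}=(1+o(1))\,\mathbb E\langle\vartheta,z\rangle^{2n}.$$
*Here $\vartheta$ is uniformly distributed on the unit sphere of $\mathbb R^d$.*

*Proof.* (i) The singular values of $\Omega$ are $\sqrt p+O(\sqrt d)$ with high probability [21]. Symmetrization and contraction give
$$\mathbb E\max_{\|z\|_2=1}\big|\|\Omega z\|_1-c_0p\big|\le4\sqrt{pd}.$$

(ii) Draw two signals $\bar x,\bar x'$ independently given $\Omega$, with cosupports $\Lambda,\Lambda'$, and put $\rho=\langle\bar x,\bar x'\rangle$. Condition on $\Lambda$, $\Lambda'$ and the rows in $\Lambda\cap\Lambda'$. The two signals are then independent and uniform on the unit sphere of $\ker\Omega_{\Lambda\cap\Lambda'}$. For $u\le1/16$,
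$$\mathbb P(|\Lambda\cap\Lambda'|\ge d/2)\le2^\ell u^{d/2}\le2^{-d}.$$
Therefore $\mathbb E\rho^2\lesssim d^{-1}$ and $\mathbb E\rho^6\lesssim d^{-3}$.

We have $\psi_j=H(\langle\omega_j,\bar x\rangle)$ with $H(s)=\operatorname{sgn}s-c_0s$, and $\psi_j=0$ on $\Lambda$. In Gaussian $L^2$, the function $H$ is odd, orthogonal to $s$, and has squared norm $b=1-c_0^2$. For standard normal variables $G,G'$ with correlation $\rho$, the Hermite expansion gives
$$|\mathbb EH(G)H(G')|\le|\rho|^3,\qquad\mathbb EH(G)^2H(G')^2\le b^2+C\rho^2.$$
The rows outside $\Lambda\cup\Lambda'$ are independent of both signals. Hence for $i\ne j$,
$$\mathbb EK_{ij}^2=\mathbb E\,\psi_i\psi_j\psi_i'\psi_j'\le\mathbb E\rho^6,$$
while
$$\mathbb EK_{jj}=(1-u)b,\qquad\mathbb EK_{jj}^2\le(1-u)^2b^2+C\,\mathbb E\rho^2.$$
It follows that
$$\mathbb E\|K-(1-u)bI\|_F^2\lesssim\frac pd+\frac{p^2}{d^3}=o\Big(\frac{p^2}{d^2}\Big),$$
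and Markov's inequality gives (ii).

(iii) Reveal $\Lambda$ in random order. Let $W_i$ be the kernel of the first $i$ rows revealed. For $i<\ell$ it has dimension $r=d-i\ge2$, and $W_{i+1}=W_i\cap\xi^\perp$. Here $\xi$ is chosen uniformly among the normalized projections $\xi_j$ onto $W_i$ of the $N=p-i$ unused rows.

Fix $n_0$, and define
$$\mathrm{err}_i=\max_{n\le n_0}\ \max_{z\in W_i,\ \|z\|_2=1}\left|\frac1{c_{r,n}N}\sum_j\big(1-\langle\xi_j,z\rangle^2\big)^n-1\right|.$$
The constant $c_{r,n}$ is the mean of $(1-\langle\xi,z\rangle^2)^n$ for $\xi$ uniform on the unit sphere of $W_i$. By Jensen's inequality, $c_{r,n}\ge2^{-n}$.

We first average over $\Omega$ as well. Given the revealed rows, the $\xi_j$ are independent and uniform on that sphere. We bound $\mathbb E\,\mathrm{err}_i$ in two ways, with constants depending on $n_0$.

First, expand the power. Each tensor $N^{-1}\sum_j\xi_j^{\otimes2n}$ deviates from its mean by at most $N^{-1/2}$ in expected Frobenius norm. So $\mathbb E\,\mathrm{err}_i\lesssim p^{-1/2}$.

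Second, use $|(1-s)^n-1+ns|\le n^2s^2$ on $[0,1]$, together with
$$\mathbb E\Big\|\frac1N\sum_j\xi_j\xi_j^\top-\frac{I_{W_i}}r\Big\|\lesssim\frac1{\sqrt{rp}},\qquad\mathbb E\max_{\|z\|_2=1}\frac1N\sum_j\langle\xi_j,z\rangle^4\lesssim\frac1{r^2}+\frac1p.$$
The first of these is the covariance estimate for isotropic sub-Gaussian vectors [21, Section 4.6]. For the second, Chevet's inequality [21, Section 8.7] and Gaussian concentration give $\mathbb E\|\Gamma\|_{2\to4}^4\lesssim N+r^2$ for a Gaussian $N\times r$ matrix $\Gamma$. Jensen's inequality applied to the row lengths transfers this to unit rows, with a factor of order $r^{-2}$. We obtain
$$\mathbb E\,\mathrm{err}_i\lesssim(rp)^{-1/2}+r^{-2}+p^{-1}.$$

Using the first bound for $r\le p^{1/4}$ and the second for larger $r$,
$$\mathbb E\sum_{i<\ell}\mathrm{err}_i\lesssim p^{-1/4}+\sqrt{d/p}\to0.$$
We may therefore let $n_0\to\infty$ and $\theta\to0$ so slowly that $\mathbb E_x\sum_i\mathrm{err}_i\le\theta^2$ with probability tending to one. Fix such an $\Omega$.

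Modify the chain as follows. From the first $i$ with $\mathrm{err}_0+\dots+\mathrm{err}_i>\theta$ onwards, choose $\xi$ uniformly on the sphere of the current subspace. Let $\tilde x$ be uniform on the sphere of the final subspace. By Markov's inequality, we can couple so that $\tilde x=\bar x$ with probability at least $1-\theta$.

Put $\epsilon_i=\mathrm{err}_i$ before the switch and $\epsilon_i=0$ from then on. Thus $\epsilon_i$ is known at time $i$, and $\sum_i\epsilon_i\le\theta$. For $z\in\mathbb R^d$ and $n\le n_0$, let $z_i$ be the projection of $z$ onto the $i$-th subspace of the modified chain, and set
$$X_i=\|z_i\|_2^{2n}\Big/\prod_{j<i}c_{d-j,n}.$$
Since $\|z_{i+1}\|_2^2=\|z_i\|_2^2-\langle\xi,z_i\rangle^2$, the conditional mean of $X_{i+1}$ lies between $(1-\epsilon_i)X_i$ and $(1+\epsilon_i)X_i$. Dividing $X_i$ by $\prod_{j<i}(1+\epsilon_j)$ gives a supermartingale, and dividing by $\prod_{j<i}(1-\epsilon_j)$ gives a submartingale. Hence
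$$(1-\theta)X_0\le\mathbb E_xX_\ell\le e^\theta X_0.$$
The moment $\mathbb E_x\langle\tilde x,z\rangle^{2n}$ is a multiple of $\mathbb E_xX_\ell$, with a factor depending only on $d,\ell,n$. If all steps are uniform, then $\mathbb EX_\ell=X_0$ and the final vector has the law of $\vartheta$. This identifies the factor and proves (iii). ∎

*Proof of Theorem 4.* Take any sequence of frames as in Lemma 3 and any sequence of matrices $M$. It suffices to show that (12) eventually holds along some subsequence. Only the signal is random from now on, and $o_P$ refers to its law. Let $\Pi$ be the projector onto $\ker M$, and put $k_0=\lceil\ell^2/p\rceil$.

Suppose first that $k\le k_0$. Passing to a subsequence, $k$ is constant or tends to infinity. Average (iii) over $z=\Pi g'$, with $g'$ standard Gaussian. This gives, for every fixed $n$,
$$\mathbb E_x\big(d\|\Pi\tilde x\|_2^2\big)^n=(1+o(1))\,k(k+2)\cdots(k+2n-2).$$
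Consequently,
$$d\|\Pi\bar x\|_2^2\to\chi_k^2\text{ in law if }k\text{ is constant},\qquad\frac dk\|\Pi\bar x\|_2^2\to1\text{ in probability if }k\to\infty. \tag{13}$$

Now decompose
$$\Pi\Omega^\top\sigma=c_0p\,\Pi\bar x+c_0\Pi(\Omega^\top\Omega-pI)\bar x+\Pi\Omega^\top\psi.$$
The second term is $o_P(p\sqrt{k/d})$, by (i) and the case $n=1$ of (iii). So is the third, because
$$\mathbb E_x\|\Pi\Omega^\top\psi\|_2^2\le\|K\|\,\|\Omega\|^2k=o(p^2k/d).$$
In view of (13),
$$\|\Pi\Omega^\top\sigma\|_2=(1+o_P(1))\,c_0p\,\|\Pi\bar x\|_2.$$

By (i) and Lemma 2, the quantity $\|(\Omega z)_\Lambda\|_1$ differs from $(c_0+o(1))\ell$ by $O_P(\sqrt{\ell k})$, uniformly over unit vectors $z\in\ker M$. This error is $o_P(\ell)$, since $k_0/\ell\to0$. Therefore
$$\min_{z\in\ker M,\ \|z\|_2=1}\Delta(\Omega z)=\frac{c_0p}{\sqrt d}\Big((1+o_P(1))\sqrt D-(1+o_P(1))\sqrt d\,\|\Pi\bar x\|_2\Big).$$
By general position, $\Lambda$ is almost surely the whole zero set of $\Omega x$, so both directions of Lemma 1 apply. Up to $o(1)$, the probability $S(\Omega,M)$ thus lies between the probabilities of the events
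$$d\|\Pi\bar x\|_2^2\le(1-\delta/2)D\qquad\text{and}\qquad d\|\Pi\bar x\|_2^2\le(1+\delta/2)D.$$
Together with (13), this gives (12), even with $o(1)$ in place of the additive $\delta$.

Suppose finally that $k>k_0$. Shrinking the kernel to dimension $k_0$ can only increase $S$. Since $k_0/D\ge p/d\to\infty$, the case just treated gives $S(\Omega,M)\to0$. Both chi-squared probabilities in (12) tend to zero as well. ∎

## 4 Conclusions

In the regime singled out in [11], the randomness can be moved from the measurements to the signal. For a frame on whose range the $\ell_1$- and $\ell_2$-norms are comparable, the rank of $M$ alone guarantees recovery of almost all cosparse signals. The resulting bound has the optimal leading constant. For highly redundant Gaussian frames, the rank also determines the probability of success, in the sense of (12).

The general bound saves a number of measurements of order $\ell^3/p^2$. This matches (2) when $\ell$ is proportional to $d$, but is smaller when $\ell\ll d$. Theorem 4 closes that gap for Gaussian frames with $p/d\to\infty$. We do not know which deterministic frames allow the same improvement.
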